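# Online false discovery rate control for all forgetting curves at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Decaying memory false discovery rate (FDR) control requires a discount factor to be chosen before monitoring begins. We ask whether this choice is needed, and whether it matters that the forgetting is exponential. We give one rule that controls the smoothed FDR under every way of forgetting the past. The smoothing needed for a forgetting curve is governed by a relative entropy, which vanishes exactly for exponential decay and is largest for sliding windows. The rule avoids α-death, and its long-run power can be brought arbitrarily close to that of offline Benjamini–Hochberg. We also show that the cost of windows is unavoidable. If the p-values have c.d.f. $G$, thresholds based on past decisions can control the FDR over long windows without losing all power if and only if $\int_0^1 du/G(u)<\infty$. For rare anomalies with bounded likelihood ratio, our rule attains the optimal leading constant in the smoothing.

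## 1 Introduction

An anomaly detector that runs for years is judged on its recent alarms. Ramdas et al. [1] formalized this by discounting past decisions by a factor $\delta$ at each step. Rebjock et al. [2] used this metric to keep rejection thresholds away from zero, and so to prevent α-death when anomalies are rare. In both works the rule is built for one value of $\delta$, and [2] leaves its choice open.

However, the same alarms may be reviewed over an hour by one user and over a quarter by another. Many users will also count alarms in a window instead of discounting them. *Can a single sequence of decisions be valid however the past is forgotten, and are some ways of forgetting more expensive than others?*

Our first contribution is such a rule. Its threshold is inversely proportional to a clock that advances at unit speed and is divided by a constant at each alarm. It controls the smoothed FDR for every forgetting curve, at a price that depends on the shape of the curve. All exponential curves have the same price, whatever their time scale.

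Our second contribution is a converse for sliding windows, which applies even to rules designed for a known window length and a known data distribution. We determine the order of the smoothing needed to retain power, and its leading constant for rare anomalies with bounded likelihood ratio. In particular, with heavy-tailed residuals, controlling the FDR for *every* exponential memory up to $N$ can leave power bounded away from zero, while controlling it for the *single* window of length $N$ forces power to zero as $N$ grows.

Besides [1, 2], the closest earlier work is the version of LORD that uses only the last discovery [3, 4], discussed in Section 3. Lu et al. [5] control a time average of the moving-window false discovery proportion, but need true labels to be revealed after decisions. We use no labels. Hao et al. [6] show that rules with summable thresholds miss a linear number of signals after a long null period. Window constraints do not force summable thresholds, and our lower bounds concern power on stationary streams. Validity at all time scales is a goal borrowed from adaptive online learning [7], and our clock is an additive-increase, multiplicative-decrease recursion of the kind used in congestion control [8].

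Section 2 defines the metrics and Section 3 reviews existing rules. Section 4 presents the new rule, Section 5 treats windows, and Section 6 treats local dependency. All proofs are in Appendix A.

## 2 Problem Formalization: Forgetting curves

As in [2], a *rule* chooses thresholds $\alpha_t=f_t(R_1,\dots,R_{t-1})\in[0,1]$, where $R_t=\mathbf 1\{p_t\le\alpha_t\}$. It is *monotone* if each $f_t$ is coordinatewise non-decreasing. We write $\mathcal H^0$ for the set of nulls and fix a target $\alpha\in(0,1)$.

**Error metrics.** A *forgetting curve* is a sequence $1=w_0\ge w_1\ge\dots\ge0$ with finite *memory* $n(w)=\sum_k w_k$. Define

$$R_w(T)=\sum_{t\le T}w_{T-t}R_t,\qquad V_w(T)=\sum_{t\le T,\ t\in\mathcal H^0}w_{T-t}R_t,\qquad A_w(T)=\sum_{t\le T}w_{T-t}\alpha_t .$$

For a smoothing parameter $\eta>0$, and omitting $T$, let

$$\mathrm{FDR}_w=\mathbf E\frac{V_w}{R_w\vee1},\qquad \mathrm{sFDR}_{w,\eta}=\mathbf E\frac{V_w}{R_w+\eta},\qquad \mathrm{mFDR}_{w,\eta}=\frac{\mathbf EV_w}{\mathbf ER_w+\eta}.$$

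The metrics of [2] correspond to $w_k=\delta^k$. The *window* of length $N$ is $w_k=\mathbf 1\{k<N\}$. A rule *controls* a metric if that metric is at most $\alpha$ at every $T$, for every stream of independent p-values with super-uniform nulls.

**The price of a curve.** The numbers $\nu_k=w_k-w_{k+1}$ form a probability distribution, the law of the age at which a decision is forgotten. With $n=n(w)$, set

$$D(w)=\mathrm{KL}\big(\nu\,\|\,w/n\big)=\sum_k\nu_k\log\frac{n\nu_k}{w_k}.$$

Since $\nu_k\le w_k$, we have $0\le D(w)\le\log n$. The lower bound is attained exactly when $\nu=w/n$, that is, by exponential decay. The upper bound is attained exactly by windows. For linear decay, $w_k=(1-k/N)_+$, the price tends to $1-\log2$ as $N\to\infty$.

**Power.** We measure power in the mixture model, where the $p_t$ are i.i.d. with c.d.f.

$$G(u)=\pi_0u+\pi_1F(u),\qquad \pi_1=1-\pi_0\in(0,1).$$

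Here $F$ is a continuous concave c.d.f. on $[0,1]$ with $F(0)=0$. The *power* of a rule is $\liminf_T T^{-1}\sum_{t\le T}\mathbf EF(\alpha_t)$. Its *alarm rate* is $r=\liminf_T\mathbf ER(T)/T$, where $R(T)=\sum_{t\le T}R_t$. As $\pi_1F\le G\le F$, the power lies between $r$ and $r/\pi_1$.

Let $\kappa=\lim_{u\downarrow0}G(u)/u\in[1,\infty]$. If $\alpha\kappa>1$, the equation $\alpha G(u)=u$ has a unique positive root $u_\alpha$, and the offline Benjamini–Hochberg procedure has limiting power $F(u_\alpha)$. If $\alpha\kappa<1$, its limiting power is zero [9, 10].

## 3 Background: Oracle rules

Rules descending from α-investing [11] compare the thresholds spent with the rejections made. We use this principle in the following form.

**Lemma 1** (after [1, 2, 4]). *Consider a monotone rule and independent p-values with super-uniform nulls. If $A_w(T)\le\alpha(R_w(T)+\eta)$ on every path, then $\mathrm{sFDR}_{w,\eta}(T)\le\alpha$ and $\mathrm{mFDR}_{w,\eta}(T)\le\alpha$. If $A_w(T)\le\alpha(R_w(T)\vee1)$ on every path, then $\mathrm{FDR}_w(T)\le\alpha$.*

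**Limitations of existing rules.** Let $\gamma$ be the summable spending sequence of LORD. The two natural candidates fail in opposite ways.

**P.1** *A rule tuned to one memory can be invalid for a shorter one.* Run the decay LORD of [2] on a long stretch of anomalies with $p_t=0$, followed by $m=\lceil n\log n\rceil$ uniform nulls. Evaluate it with discount factor $1-1/n$. The anomalies then have total weight at most $1$, and the nulls at least $n-1$. If the stretch is long enough and the rule's own $\delta$ is close enough to $1$, all $m$ thresholds exceed $\frac\alpha2\sum_{j\ge m}\gamma_j$. For the default $\gamma$ we have $n\sum_{j\ge m}\gamma_j\to\infty$. So the mFDR comes arbitrarily close to $1$ for any fixed $\eta$.

**P.2** *A rule that saves nothing can die.* The last-discovery version of LORD [3, 4] restarts the sequence $\alpha\gamma_1,\alpha\gamma_2,\dots$ at each rejection. It satisfies $A_w\le\alpha(R_w+1)$ for windows, and hence for all curves, which are mixtures of windows. But if $\kappa<\infty$, each rejection is the last one with probability $\prod_j(1-G(\alpha\gamma_j))>0$, so α-death is certain.

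## 4 Dispensing with the discount factor

**The clock rule.** Choose $b,c>0$ with $cb<\alpha$, and write

$$\theta=1-e^{-b},\qquad \varepsilon=1-cb/\alpha,\qquad \beta=c\theta .$$

Starting from any $\tau_1\ge1/\theta$, set

$$\alpha_t=\frac{c}{\tau_t},\qquad \tau_{t+1}=e^{-bR_t}\,\tau_t+1. \tag{1}$$

The rule is monotone. By induction $\tau_t\ge1/\theta$, so $\alpha_t\le\beta<\alpha$. Between alarms the threshold decays harmonically, which favors no time scale.

**Proposition 1.** *For every forgetting curve $w$, every $T$ and every binary sequence $(R_t)$, the thresholds (1) satisfy $A_w(T)\le\alpha(R_w(T)+\eta)$, where*

$$\eta=\frac1b\Big(D(w)+\theta+\log\frac1\varepsilon+w_T\log^+\frac{n(w)}{\tau_1}\Big). \tag{2}$$

*Under independence, $\mathrm{sFDR}_{w,\eta}(T)$ and $\mathrm{mFDR}_{w,\eta}(T)$ are therefore at most $\alpha$.*

The last term of (2) is a start-up cost. It is zero when $n(w)\le\tau_1$, and it tends to zero with $T$ for every curve. For windows it can always be dropped, because at a time $T<N$ the windows of lengths $N$ and $T$ contain the same decisions. Moreover, a large $\tau_1$ does not affect the long-run guarantees below.

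**Proposition 2.** *Consider rule (1) in the mixture model.*

*(a) For all $T$ and all $u\in[0,1]$,*
$$\mathbf ER(T)\ge TG(u)-(T+\tau_1)\,u/\beta .$$
*Hence $r\ge\sup_u\{G(u)-u/\beta\}$, which is positive whenever $\beta\kappa>1$.*

*(b) If $\alpha\kappa>1$, the power is at least $F(u_\alpha)-o(1)$ as $b,\varepsilon\to0$, uniformly in $\tau_1$.*

Thus any power below the offline limit is attainable with one finite smoothing parameter, common to all exponential curves of memory at most $\tau_1$ and independent of $\tau_1$. Smoothing can also be removed altogether.

**Corollary 1.** *Let $N\ge2$. Start the clock at $N$, take $b=\log4$, and test at level $\alpha_t=\alpha/(5\tau_t)$. This rule controls the unsmoothed decaying memory FDR for all $\delta\le1-1/N$ simultaneously. Its alarm rate is at least $\sup_u\{G(u)-7u/\alpha\}$, whatever the value of $N$.*

**A minimal threshold.** No floor is needed for these results. One can be added by capping the clock at $\tau_1$, which gives $\alpha_t\ge c/\tau_1$. The proofs of Proposition 2(a), and of Proposition 1 for $n(w)\le\tau_1$, still apply.

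## 5 The cost of sliding windows

For a window of length $N$, the smoothing (2) grows like $\log N$. Whether any growth is necessary depends on

$$I(N)=\int_{1/N}^1\frac{du}{G(u)} .$$

In the lower bounds below, the rule may depend on both $N$ and $G$, and need not be monotone.

**Proposition 3.** *Suppose $\alpha\kappa>1$.*

*(a) If $I(\infty)<\infty$, some rule with positive power controls the unsmoothed FDR for all windows simultaneously.*

*(b) If $I(\infty)=\infty$, there are constants $C_1,C_2>0$, depending on $\alpha$ and $G$, with the following properties.*

- *Some rule with positive power controls the sFDR and mFDR for all windows $N\ge2$ simultaneously, with $\eta=C_2I(N)$.*
- *If, for each $N$, a rule controls the sFDR or mFDR for the window of length $N$ with $\eta\le C_1I(N)$, then the powers of these rules tend to zero. The same holds if they control the unsmoothed FDR.*

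Positive power for Gaussian alternatives already follows from the renewal analysis of LORD in [3, 4]. The exact criterion and part (b) are, to our knowledge, new.

**An example.** Suppose that forecast residuals are Student with $d$ degrees of freedom, that anomalies multiply their scale by $s>1$, and that p-values are two-sided. The likelihood ratio increases to $s^d$ in the tails. Hence $\kappa=\pi_0+\pi_1s^d$ and $I(N)\sim\kappa^{-1}\log N$. If $\alpha\kappa>7$, Corollary 1 controls the FDR for all exponential memories up to $N$ with power bounded below. By Proposition 3(b), no rule can do this for the window of length $N$.

**The optimal constant.** For $1/\alpha<\kappa<\infty$, let $b^*$ be the positive root of $b=\alpha\kappa(1-e^{-b})$, and put

$$b_\circ=\min(b^*,\log\kappa),\qquad C^*=\frac{1-\alpha}{\alpha\,[\kappa(1-e^{-b_\circ})-b_\circ]} .$$

When $b^*\le\log\kappa$, this is simply $C^*=1/b^*$. For $\alpha=0.1$ and $\kappa=20$, it is about $0.63$.

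**Proposition 4.** *Suppose $1/\alpha<\kappa<\infty$.*

*(a) For each $C>C^*$ there are $b,c,C'$, depending only on $\alpha,\kappa,C$, such that rule (1) has positive power and controls the mFDR with $\eta=CD(w)+C'$. This holds for all windows and all curves with $n(w)\le\tau_1$.*

*(b) For each $0<C<C^*$ there is $\bar\pi>0$, depending only on $\alpha,\kappa,C$, such that the following holds when $\pi_1\le\bar\pi$. Rules controlling the mFDR for the window of length $N$ with $\eta=C\log N$ have power at most $N^{-\zeta}$ for some $\zeta>0$ and all large $N$.*

Since a window has $D(w)=\log N$, the coefficient of $D$ cannot be improved in the limit of rare anomalies, even by a rule that serves only one window.

## 6 Local dependency

Suppose now only that each $p_t$ is independent of $(p_1,\dots,p_{t-L-1})$, and that nulls are super-uniform. Following [2, 12], we delay the effect of each rejection:

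$$\alpha_t=c/\tau_t,\qquad \tau_{t+1}=e^{-bR_{t-L}}\tau_t+1,\qquad R_t=0\ \text{ for }t\le0 . \tag{3}$$

**Proposition 5.** *Rule (3) satisfies $\mathrm{mFDR}_{w,\eta+L}(T)\le\alpha$ for all $w$ and $T$, with $\eta$ as in (2). If every $p_t$ has marginal c.d.f. $G$, Proposition 2 holds with $\beta$ replaced by $e^{-bL}\beta$ and $\tau_1$ by $\tau_1+L$.*

For any fixed $L$, the offline power can therefore still be approached.

## 7 Conclusion, Limitations, and Future Work

The discount factor does not have to be fixed when the detector is designed. One sequence of alarms can be valid for every forgetting curve. Exponential decay has the smallest price, while windows have a cost that cannot be avoided when $I(\infty)=\infty$.

The guarantees hold in expectation for each curve, and do not cover a curve selected by looking at the data. The converse shows that the coefficient of $D$ is optimal, but not that every individual curve costs $D(w)$. The lower bounds are for deterministic rules based on past decisions. Appendix A.4 extends the mFDR bound of Proposition 3(b) to rules that read past p-values, under a stronger validity requirement, but randomized rules remain open. We have not optimized the constant 7 in Corollary 1, and we report no experiments.

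## A Omitted proofs

We first recall why Lemma 1 holds. Let $h$ be a positive non-decreasing function of the rejection vector $R$. For a null $t$, let $\tilde R$ be the rejection vector obtained by setting $p_t=0$. Then $\tilde R\ge R$, with equality when $R_t=1$, and $(\alpha_t,\tilde R)$ is independent of $p_t$. Thus

$$\mathbf E\frac{R_t}{h(R)}=\mathbf E\frac{R_t}{h(\tilde R)}\le\mathbf E\frac{\alpha_t}{h(\tilde R)}\le\mathbf E\frac{\alpha_t}{h(R)} .$$

Summing with weights gives $\mathbf E[V_w/h]\le\mathbf E[A_w/h]$. Take $h=R_w+\eta$, $h=1$ or $h=R_w\vee1$.

### A.1 Proof of Proposition 1

The digamma function $\psi$ is increasing, and for $x>0$ it satisfies

$$\psi(x+1)=\psi(x)+\tfrac1x,\qquad \psi'(1+x)\le\tfrac1x,\qquad \log x-\tfrac1x\le\psi(x)\le\log x .$$

Write $n=n(w)$, $\sigma_t=\tau_t\wedge n$ and $\Delta_t=\psi(n)-\psi(\sigma_t)\ge0$.

*One step.* Put $x=e^{-bR_t}\sigma_t+1$. The derivative bound gives

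$$\psi(x)\ge\psi(\sigma_t+1)-bR_t=\psi(\sigma_t)+1/\sigma_t-bR_t .$$

Also $\sigma_{t+1}\ge x\wedge n$ and $x\le n+1$, so $\psi(\sigma_{t+1})\ge\psi(x)-1/n$. Therefore

$$\frac1{\sigma_t}-\frac1n\le bR_t+\Delta_t-\Delta_{t+1}. \tag{4}$$

*Summation.* Set $\sigma_t=n$ for $t\le0$ and $Z=\sum_{k\ge0}w_k/\sigma_{T-k}$, so that $A_w(T)\le cZ$. Multiply (4) by $w_{T-t}$ and sum by parts over $1\le t\le T$. Dropping the term $-\Delta_{T+1}$,

$$Z-1\le bR_w(T)+\sum_{k<T}\nu_k\Delta_{T-k}+w_T\Delta_1 .$$

Either $\sigma_t=n$ or $\sigma_t=\tau_t\ge1/\theta$. In both cases $\Delta_t\le\log(n/\sigma_t)+\theta$. Since $\sum_{k<T}\nu_k+w_T=1$,

$$Z-1\le bR_w(T)+\theta+w_T\log^+\frac n{\tau_1}+\sum_{k\ge0}\nu_k\log\frac n{\sigma_{T-k}} .$$

*Entropy.* By Jensen's inequality,

$$\sum_k\nu_k\log\frac n{\sigma_{T-k}}=D(w)+\sum_{k:\,\nu_k>0}\nu_k\log\frac{w_k}{\nu_k\sigma_{T-k}}\le D(w)+\log Z .$$

Finally, $1+\log Z\le\varepsilon Z+\log(1/\varepsilon)$. Hence $(1-\varepsilon)Z\le b(R_w(T)+\eta)$. As $c=\alpha(1-\varepsilon)/b$, this proves the bound on $A_w(T)$, and Lemma 1 gives the rest. ∎

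### A.2 Proofs of Proposition 2 and Corollary 1

(a) Summing $\tau_{t+1}-\tau_t=1-\theta\tau_tR_t$ gives $\theta\sum_{t\le T}\tau_tR_t\le T+\tau_1$. Taking expectations,

$$\theta\sum_{t\le T}\mathbf E[\tau_tG(\alpha_t)]\le T+\tau_1. \tag{5}$$

For rule (1), this says that $\sum_{t\le T}\mathbf E[G(\alpha_t)/\alpha_t]\le(T+\tau_1)/\beta$. For every $a\in(0,1]$ we have $G(a)+uG(a)/a\ge G(u)$: the first term suffices if $a\ge u$, and the second, by concavity, if $a\le u$. Substitute $a=\alpha_t$, take expectations and sum.

(b) Let $\phi(a)=(G(a)/a-1/\alpha)(u_\alpha-a)$. This function is non-negative on $(0,1]$, and positive and non-increasing on $(0,u_\alpha)$. Proposition 1 for the window of length $T$ gives $\sum_{t\le T}\alpha_t\le\alpha R(T)+O(\log T)$. Expanding $\phi$ and using (5),

$$\limsup_T\frac1T\sum_{t\le T}\mathbf E\phi(\alpha_t)\le u_\alpha\Big(\frac1\beta-\frac1\alpha\Big).$$

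For $0<v<u_\alpha$, Markov's inequality shows that the power is at least

$$F(v)\Big[1-\frac{u_\alpha(1/\beta-1/\alpha)}{\phi(v)}\Big].$$

Let $b,\varepsilon\to0$, so that $\beta\to\alpha$, and then let $v\uparrow u_\alpha$. ∎

For Corollary 1, we have $\theta=3/4$ and $c=\alpha/5$. Apply Proposition 1 with $4cb/3$ in place of $\alpha$, so that $\varepsilon=1/4$. For $w_k=\delta^k$ with $n(w)\le N$,

$$A_w\le\tfrac{4c}3\big(R_w\log4+\tfrac34+\log4\big)\le5c\,(R_w\vee1).$$

Lemma 1 gives FDR control. The rate bound follows from $\beta=3\alpha/20>\alpha/7$. ∎

### A.3 Proof of Proposition 3: constructions

Extend $G^{-1}$ by the value $1$ on $[1,\infty)$. For $\lambda>0$, Fubini's theorem gives

$$\int_0^NG^{-1}(\lambda/y)\,dy=\int_0^1\min\Big\{N,\frac\lambda{G(u)}\Big\}du\le\lambda I(N)+1. \tag{6}$$

Keep the clock in (1), but use the monotone rule $\alpha_t=a(\tau_t)$, where

$$a(y)=\min\{c/y,\ G^{-1}(\lambda/y)\},\qquad\lambda=2/\theta .$$

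*Spending.* Put $\Psi(x)=\int_0^{x-1}a$, $\sigma_t=\tau_t\wedge N$ and $J_N=\int_0^Na$. The function $a$ is non-increasing and at most $c/y$. So for $\sigma\ge1$,

$$\Psi(\sigma+1)-\Psi(\sigma)\ge a(\sigma),\qquad \Psi(\sigma+1)-\Psi(e^{-b}\sigma+1)\le cb,$$

and $\Psi(N+1)-\Psi(N)\le J_N/N$. As in the derivation of (4),

$$\alpha_t\le cbR_t+J_N/N+\Psi(\sigma_{t+1})-\Psi(\sigma_t).$$

Since $0\le\Psi(\sigma_t)\le J_N$, summing over a window of length $N$ gives

$$A_w(T)\le cbR_w(T)+2J_N. \tag{7}$$

*Power.* Inequality (5) still holds, and $\theta yG(a(y))\to\min(c\theta\kappa,2)$ as $y\to\infty$. Suppose $c\theta\kappa>1$. Choose $\rho>1$ and $y_0>0$ such that $\theta yG(a(y))\ge\rho$ for $y>y_0$. By (5), the expected fraction of times with $\tau_t>y_0$ is asymptotically at most $1/\rho$. Hence $r\ge(1-1/\rho)G(a(y_0))>0$.

For (b), choose $b$ small enough that $\alpha\kappa\theta/b>1$, and set $c=\alpha/b$. Apply (6), (7) and Lemma 1, noting that $I(N)\ge1/2$ for $N\ge2$.

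For (a), finiteness of $I(\infty)$ forces $\kappa=\infty$, so every $c>0$ gives positive power. Take $b=1$. By (6) and dominated convergence, $J_\infty\to0$ as $c\to0$. Choose $c$ with $c+2J_\infty\le\alpha$. Then (7) gives $A_w\le\alpha(R_w\vee1)$ for every window. ∎

### A.4 Proof of Proposition 3: lower bound

We use a change of measure, as in lower bounds for detection delays [13].

Call a history $(R_1,\dots,R_s)$ *feasible* if it has positive probability in the mixture model. Any feasible history is produced with certainty by the non-null p-values $p_t=1-R_t$. A guarantee for windows of length $N$ therefore applies to the $N$ steps following *each* feasible history.

Let $G_0$ be a c.d.f. with $u\le G_0(u)\le G(u)$. After a given history, write $\mathbf P_0,\mathbf E_0$ for an i.i.d. continuation from $G_0$, and $\mathbf P,\mathbf E$ for one from $G$. Since $1-G(u)\ge\pi_0(1-u)$, both continuations reach the same histories. Let $\ell(a)$ be the relative entropy of $\mathrm{Bernoulli}(G_0(a))$ with respect to $\mathrm{Bernoulli}(G(a))$.

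**Lemma 2.** *Suppose that a rule has alarm rate $r>0$. Suppose also that, after every feasible history, the $\mathbf P_0$-expected number of rejections in the next $N$ steps is at most $B$. Then for each integer $M>B$ there is a feasible history, of length $s$ say, after which*

$$\sum_{j\le t}\mathbf E_0\,\ell(\alpha_{s+j})\ge\Big(1-\frac BM\Big)\log t-\log\frac{4M}r\qquad\text{for all }1\le t\le N .$$

*Proof.* Let $S$ be the time needed for $M$ further rejections. Suppose that $\mathbf E[S\wedge N]\ge2M/r$ after every feasible history. Divide time into successive blocks, each ending after $M$ rejections or $N$ steps, whichever comes first. The blocks that start before $T$ have total length at most $T+N$, so their expected number is at most $(T+N)r/(2M)$. This gives $\mathbf ER(T)\le(T+N)r/2$, contradicting the definition of $r$.

Hence some feasible history has $\mathbf E[S\wedge N]<2M/r$. After it, Markov's inequality gives, for $t\le N$,

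$$\mathbf P(S>t)\le\frac{2M}{rt},\qquad\mathbf P_0(S>t)\ge1-\frac BM .$$

By the chain rule, the sum in the lemma is the relative entropy between the two laws of the next $t$ decisions. By data processing, it is at least $\mathbf P_0(S>t)\log(1/\mathbf P(S>t))-\log2$. The claim follows. ∎

Now take $G_0(u)=u$, so that the continuation is entirely null. Let $X$ be the number of rejections in the next $N$ steps.

*The budget.* Control of the mFDR gives $\mathbf E_0X\le\alpha\eta/(1-\alpha)$. Control of the sFDR gives, for $m=\lceil2\alpha\eta/(1-\alpha)\rceil$,

$$\mathbf P_0(X\ge m)\le\alpha(1+\eta/m)\le(1+\alpha)/2 .$$

This holds after every feasible history. Restarting at every $m$-th rejection gives $\mathbf P_0(X\ge jm)\le((1+\alpha)/2)^j$, and so $\mathbf E_0X\le2m/(1-\alpha)$. In both cases Lemma 2 applies with

$$B=4(\eta+1)/(1-\alpha)^2 .$$

Control of the unsmoothed FDR implies control of the sFDR with $\eta=1$, so it is covered too.

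*The spending that power requires.* Assume $r>0$. For $0<a<1$,

$$\ell(a)\le(1-a)\log\frac{1-a}{1-G(a)}\le(1-a)\frac{G(a)-a}{1-G(a)}\le\frac{G(a)}{\pi_0}, \tag{8}$$

and $\ell(0)=\ell(1)=0$. Take $M=\lceil2B\rceil$ and the history given by Lemma 2. Put

$$a_j=\mathbf E_0\alpha_{s+j},\qquad y_j=\frac{\pi_0}{2j},\qquad K=1+\log\frac{4M}r .$$

Lemma 2, (8) and the concavity of $G$ imply

$$\sum_{j\le t}\big(G(a_j)-y_j\big)\ge-K\qquad\text{for all }t\le N .$$

Let $h_j$ be the right derivative of the convex function $G^{-1}$ at $y_j$. These numbers are non-increasing and lie in $[0,1/\pi_0]$. By convexity, $a_j\ge G^{-1}(y_j)+h_j(G(a_j)-y_j)$. Summation by parts now gives

$$B\ge\mathbf E_0X=\sum_{j\le N}a_j\ge\sum_{j\le N}G^{-1}(y_j)-K/\pi_0 .$$

The last sum equals $\int_0^1\#\{j\le N:\ j<\pi_0/(2G(u))\}\,du$. For $u\ge1/N$ we have $\pi_0/(2G(u))\le N$, so the sum is at least $\pi_0I(N)/2-1$. Rearranging,

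$$r\le4e^2\,\lceil2B\rceil\,\exp\big(\pi_0B-\pi_0^2I(N)/2\big).$$

Take $C_1=\pi_0(1-\alpha)^2/32$. If $\eta\le C_1I(N)$, then $B\le\pi_0I(N)/4$ for large $N$, and the right side tends to zero. ∎

**Rules that read past p-values.** Suppose $\pi_0>\alpha$, and let thresholds be measurable functions of all past p-values, as in SAFFRON and ADDIS. Require window mFDR control whenever each null is uniform given the past, with non-nulls allowed to depend on the past. Then the same conclusion holds with a different $C_1$.

To see this, force any history of p-values by point masses. When the current threshold is $a$, draw the next p-value from the density equal to $1$ on $[0,a]$ and to $\frac{1-a}{1-G(a)}G'$ on $(a,1]$. This density is at least $\pi_0$, so it can be realized with i.i.d. labels that are null with probability $\pi_0$.

A rejection then has probability $a$ and a false rejection has probability $\pi_0a$, which gives $B=\alpha\eta/(\pi_0-\alpha)$. By (8), the relative entropy per step with respect to $G$ is at most $a\log(1/\pi_0)+G(a)/\pi_0\le2G(a)/\pi_0$. The proof of Lemma 2 applies to histories of p-values, and the argument above applies with $y_j=\pi_0/(4j)$.

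### A.5 Proof of Proposition 4

(a) Take $0<b<b_\circ$, so that $b/(\kappa\theta)<\alpha$. Choose $c>1/(\kappa\theta)$ and $\alpha'$ with $cb<\alpha'<\alpha$. The power is positive by Proposition 2(a). Proposition 1 at level $\alpha'$ gives

$$\mathbf E[V_w-\alpha'R_w]\le\frac{\alpha'}bD(w)+O(1),$$

uniformly over $T$ and the stated curves. Since $V_w\le R_w$,

$$V_w-\alpha R_w\le\frac{1-\alpha}{1-\alpha'}\,(V_w-\alpha'R_w).$$

The mFDR is thus controlled at level $\alpha$ with

$$\eta=\frac{(1-\alpha)\alpha'}{\alpha b(1-\alpha')}D(w)+O(1).$$

As $\alpha'\downarrow b/(\kappa\theta)$, the coefficient tends to $(1-\alpha)/(\alpha(\kappa\theta-b))$. As $b\uparrow b_\circ$, this tends to $C^*$.

(b) Put $\kappa_0=\kappa e^{-b_\circ}\ge1$. Either $\kappa_0=1$ or $\alpha\kappa_0=b^*/(e^{b^*}-1)$, so $\alpha\kappa_0<1$. Assume $\pi_0>\alpha\kappa_0$, and let

$$G_0(u)=\min\{G(u),\kappa_0u\}.$$

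The function $G_0(u)-\pi_0u$ is non-decreasing, so $G_0$ is a mixture with null proportion $\pi_0$. The mFDR constraint is linear, and can therefore be averaged over the random labels. After any feasible history of length $s$, the quantity $\Sigma=\sum_{j\le N}\mathbf E_0\alpha_{s+j}$ satisfies $\pi_0\Sigma\le\alpha(\kappa_0\Sigma+\eta)$. Hence

$$\Sigma\le\frac{\alpha\eta}{\pi_0-\alpha\kappa_0},$$

and Lemma 2 applies with $B=O(\log N)$.

If $G(a)\le\kappa_0a$, then $\ell(a)=0$. Otherwise $G(a)=xa$ with $\kappa_0<x\le\kappa$. Using $\log z\le z-1$ and $(1-\kappa_0a)/(1-G(a))\le1/\pi_0$,

$$\ell(a)\le a\Big[\kappa_0\log\frac{\kappa_0}x+\frac{x-\kappa_0}{\pi_0}\Big]\le a\Big[\frac{\kappa-\kappa_0}{\pi_0}-\kappa_0b_\circ\Big].$$

The second inequality holds because the first bracket increases in $x\ge\kappa_0$. If $r>0$, Lemma 2 with $t=N$ and $M=\lceil\log^2N\rceil$ gives

$$\log\frac1r\ge\big(1-\alpha CQ-o(1)\big)\log N,\qquad Q=\frac{(\kappa-\kappa_0)/\pi_0-\kappa_0b_\circ}{\pi_0-\alpha\kappa_0}.$$

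At $\pi_0=1$ we have $\alpha Q=1/C^*$. This is immediate if $\kappa_0=1$. Otherwise $\kappa-\kappa_0=b^*/\alpha$, so $\alpha Q=b^*=1/C^*$. By continuity, $\alpha CQ<1$ for all sufficiently small $\pi_1$. The power is at most $r/\pi_1$, which completes the proof. ∎

### A.6 Proof of Proposition 5

Apply the pathwise bound of Proposition 1 to the sequence $(R_{t-L})$. It gives $A_w(T)\le\alpha(R_w(T-L)+\eta)$. Moreover,

$$R_w(T-L)\le R_w(T)+\sum_{k\ge0}(w_k-w_{k+L})\le R_w(T)+L .$$

The threshold $\alpha_t$ depends only on $p_1,\dots,p_{t-L-1}$, so it is independent of $p_t$. Hence $\mathbf EV_w\le\mathbf EA_w$, and the mFDR bound follows.

Summing the increments of the clock gives $\theta\sum_{t\le T}\tau_{t+L}R_t\le T+L+\tau_1$. Since $\tau_{t+L}\ge e^{-bL}\tau_t$, and $\tau_t$ is independent of $p_t$,

$$\sum_{t\le T}\mathbf E\frac{G(\alpha_t)}{\alpha_t}\le\frac{T+L+\tau_1}{e^{-bL}\beta}.$$

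Using this in place of (5), the proof of Proposition 2 applies unchanged. ∎
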